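# A nearly tight lower bound for the analytic center method with deep cutting hyperplanes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the interior cutting hyperplane method that keeps every cut in a logarithmic barrier and moves to the exact minimizer of that barrier, known as the analytic center cutting plane method. On the cube $[-1,1]^n$, with a solution set containing a ball of radius $\varepsilon$, it is known to stop after $O(n^2\varepsilon^{-2}\log(1/\varepsilon))$ cuts. We prove that this estimate is sharp in both $n$ and $\varepsilon$, up to logarithmic factors, when deep cuts are allowed and $\min\{n,1/\varepsilon\}$ exceeds a fixed power of $\log(n/\varepsilon)$. The lower bound is attained by suitably chosen cutting hyperplanes of a continuous monotone equilibrium problem. In the worst case the method is therefore slower, by a factor of $n$ up to logarithms, than a projection method that remembers only one cut.

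## 1 Introduction

Equilibrium problems give a common form to convex optimization, variational inequalities and Nash games [1]. For a polyhedron $C\subset\mathbb R^n$ and a bifunction $f$ with $f(x,x)=0$, the problem EP$(f,C)$ reads:

$$\text{Find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C.$$

We use the following assumptions.

(A.1) $C=[-1,1]^n$.

(A.2) $f$ is continuous and pseudomonotone, and each $f(x,\cdot)$ is convex.

(A.3) The solution set $S$ contains a Euclidean ball of radius $\varepsilon\le1/4$.

By (A.2), every $z\in C$ and $w\in\partial_2f(z,z)$ give a halfspace containing $S$, namely

$$\{x:\langle w,x-z\rangle\le0\}.\tag{1.1}$$

Two tools recur in algorithms for such problems: cutting hyperplanes [2] and interior proximal functions [3]. Anh and Kim [4] combine them. They compute a trial point with an interior proximal function, and a line search then yields a halfspace (1.1) that strictly excludes the current iterate. This is a *deep* cut. They use it for one Euclidean projection and discard it.

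One can instead put the cuts into the barrier, so that all iterates are interior and no cut is lost. This gives the analytic center cutting plane method [5], which has been applied to pseudomonotone variational inequalities [6] and to equilibrium problems [7]. Goffin, Luo and Ye [8] bounded its number of cuts by $n^2/\varepsilon^2$, up to a logarithm. Nesterov [9] analyzed a proximal variant, and Goffin and Vial [10] treated deep cuts.

The method performs far better in practice than this bound suggests. Bounds polynomial in $\log(1/\varepsilon)$ are known for a variant that drops cuts [11] and for ellipsoid methods [12]. It is natural to ask whether $n^2/\varepsilon^2$ is an artifact of the analysis.

We show that, with deep cuts, it is not. Let $\mathcal N(n,\varepsilon)$ be the worst-case number of cuts. There is an absolute constant $c$ such that

$$\frac{n^2}{\varepsilon^2\log^c(n/\varepsilon)}\le\mathcal N(n,\varepsilon)=O\Big(\frac{n^2}{\varepsilon^2}\log\frac1\varepsilon\Big)\qquad\text{if }\min\{n,1/\varepsilon\}\ge\log^c(n/\varepsilon).$$

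In particular, nearly $\varepsilon^{-2}$ cuts can be needed in dimension polylogarithmic in $1/\varepsilon$. To our knowledge, no lower bound of this order has been published. The result concerns exact centers and worst-case deep cuts. It does not cover the version in which every cut is shifted to pass through the center.

The closest earlier lower bounds that we know concern path-following methods for linear programming [13,14]. In particular, [13] also displaces analytic centers by many redundant inequalities. There the inequalities are part of the input. Here each one must cut off the center determined by its predecessors.

Section 2 states the algorithm and recalls the upper bound. Section 3 proves the lower bound. Section 4 realizes the cuts by a monotone equilibrium problem.

## 2 The interior cutting hyperplane algorithm

**Definition 2.1** A *barrier* on a Euclidean space is a differentiable, strictly convex function on a nonempty bounded open convex set that tends to $+\infty$ at the boundary. Its minimizer is its *center*. A *cut* is an affine function $l$ that is negative at the center and positive somewhere in the domain. Adding the cut replaces the barrier $\Omega$ by $\Omega-\log l$.

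We allow a quadratic proximal term with weight $\beta\in[0,1]$. The classical method has $\beta=0$, and all our constants are independent of $\beta$.

**Algorithm 2.2**

*Step 0.* Put $b(s)=\beta s^2/2-\log(1-s^2)$, $\Omega_0(x)=\sum_ib(x_i)$ and $k=0$.

*Step 1.* Compute the center $x^k$ of $\Omega_k$. Stop if $x^k\in S$.

*Step 2.* (Cutting hyperplane) Obtain a cut $l_{k+1}$ that is nonnegative on $S$, and put $\Omega_{k+1}=\Omega_k-\log l_{k+1}$.

*Step 3.* Increase $k$ by one and return to Step 1.

An *$\varepsilon$-run* is a sequence of successive cuts $l_1,\dots,l_K$, starting from $\Omega_0$, that are all nonnegative on a common ball of radius $\varepsilon$ in $C$. Formally, $\mathcal N(n,\varepsilon)$ is the largest length of an $\varepsilon$-run.

The next lemma is known. We include the argument, which follows [8,9].

**Lemma 2.3** $\mathcal N(n,\varepsilon)=O(n^2\varepsilon^{-2}\log(1/\varepsilon))$.

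*Proof.* Scale the cuts so that $a_k=\nabla l_k$ are unit vectors. Then $l_k\le2\sqrt n$ on $C$, so the Hessian of $\Omega_k$ dominates
$$A_k=2I+(4n)^{-1}\sum_{i\le k}a_ia_i^T.$$
Put $\omega_k^2=\langle a_{k+1},A_k^{-1}a_{k+1}\rangle\le1/2$, and let $d$ be the $A_k$-norm of $x^{k+1}-x^k$. Since $l_{k+1}(x^{k+1})\le\omega_kd$,
$$\Omega_{k+1}(x^{k+1})\ge\Omega_k(x^k)+d^2/2-\log(\omega_kd)\ge\Omega_k(x^k)-\log\omega_k.$$

We have $\Omega_0(x^0)=0$, and $\Omega_K\le n+(K+n)\log(1/\varepsilon)$ at the center of the ball. If $K\ge n+n\log(1/\varepsilon)$, the geometric mean of the $\omega_k$ is therefore at least $\varepsilon/e$. With $\kappa=K/(8n^2)$ we also have
$$\prod_{k<K}\Big(1+\frac{\omega_k^2}{4n}\Big)=\frac{\det A_K}{\det A_0}\le(1+\kappa)^n.$$
Hence $\sum\omega_k^2\le8n^2\log(1+\kappa)$. This gives $\kappa\le e^2\varepsilon^{-2}\log(1+\kappa)$, which proves the claim. ∎

**Remark 2.4** If $\varepsilon$ is known, one can instead project the iterate onto $C\cap\{l\ge\varepsilon\}$, where $l$ is the latest cut, scaled to have unit gradient. This is the projection step of [4] with a shifted hyperplane. Each step decreases the squared distance to the center of the ball by at least $\varepsilon^2$. Starting from $0$, this classical scheme needs at most $n/\varepsilon^2$ cuts.

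## 3 Complexity of the algorithm

We will steer the centers along a path that resembles Brownian motion. The slack of a cut then grows like the square root of its age, which leaves room for further cuts in the same subspace. This growth is paid for by shrinking the slacks of earlier cuts, whose subspace is contracted toward the solution set. The new cuts are later shrunk in turn, and they repay more than they cost.

Let $L$ be a sufficiently large integer, and put

$$T=L^{30},\quad\theta=1+\log T,\quad F=50T\theta,\quad\sigma=e^{-202\theta},\quad r=\frac{\sigma}{2L^3}.\tag{3.1}$$

Thus $r=L^{-O(1)}$. All implied constants are absolute.

The first lemma constructs the path and the normals. We use the Johnson–Lindenstrauss lemma [15] in the following form. For $q\ge2$ vectors and $0<\delta<1$, there is a linear map into dimension $O(\delta^{-2}\log q)$ that changes each inner product $\langle v,v'\rangle$ among them by at most $\delta\|v\|\|v'\|$.

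**Lemma 3.1** *For an integer $1\le J\le e^L$ there are vectors $a_j,\xi_j\in\mathbb R^{L^6}$, $0\le j\le J$, with*
$$\|a_j\|=O(\sqrt L),\qquad\|\xi_j\|\le3\sqrt J,\qquad\langle a_j,\xi_j\rangle=0,$$
*such that, for $i\le j\le k$, we have $\|\xi_k-\xi_j\|\le2\sqrt{k-j}$ and*
$$\big|\langle a_i,\xi_k-\xi_j\rangle-3(\sqrt{k-i}-\sqrt{j-i})\big|\le\sqrt{k-j}/L.$$

*Proof.* With the standard basis $e_0,\dots,e_{J-1}$ of $\mathbb R^J$, put
$$\bar\xi_j=\sum_{k<j}e_k,\qquad\bar a_i=3\sum_{k\ge i}\big(\sqrt{k-i+1}-\sqrt{k-i}\big)e_k.$$
Then $\|\bar a_i\|^2=O(L)$, and $\langle\bar a_i,\bar\xi_k\rangle=3\sqrt{k-i}$ for $k\ge i$. Let $Q$ be a Johnson–Lindenstrauss map with $\delta=L^{-2}$ for all $\bar a_i$ and all $\bar\xi_k-\bar\xi_j$. Its range has dimension $O(L^5)$. The vectors
$$\xi_j=(Q\bar\xi_j,\sqrt J),\qquad a_j=\big(Q\bar a_j,-\langle Q\bar a_j,Q\bar\xi_j\rangle/\sqrt J\big),$$
padded with zeros, have the required properties. ∎

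The next lemma produces $T$ prescribed cuts with the help of at most one auxiliary cut. It does not require us to locate the intermediate centers.

**Lemma 3.2** *Let $\Omega=\Omega'-\sum_{s\in\mathcal R}\log s$ be a barrier, where $\Omega'$ is convex and $\mathcal R$ is a family of at least $TL$ affine functions. Let $\bar x$ lie in its domain. Let $s_0$ and $u$ be affine, with $s_0(\bar x)=0$, $u(\bar x)>0$ and*

$$\nabla\Omega(\bar x)=\nabla u/u(\bar x)+F\nabla s_0.\tag{3.2}$$

*Put*
$$e(x)=\frac1{|\mathcal R|}\sum_{s\in\mathcal R}\frac{s(x)}{s(\bar x)},\qquad s_\nu=s_0-\frac{\nu}{8T}\,e.$$
*Suppose that $u,s_1,\dots,s_T$ are positive at a common point of the domain. Then $s_1,\dots,s_T$ can be added successively as cuts, with $u$ inserted as a cut at most once.*

*Proof.* Before each $s_\tau$, add $u$ if it is negative at the current center. This happens at most once. Let $z$ be the resulting center, so that $u(z)\ge0$, and put $\kappa=e(z)>0$. Convexity of $\Omega'$ and Jensen's inequality give
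$$\langle\nabla\Omega(z)-\nabla\Omega(\bar x),z-\bar x\rangle\ge|\mathcal R|(\kappa+\kappa^{-1}-2).$$

We evaluate the left side using (3.2) and the optimality of $z$. With $\rho=u(z)/u(\bar x)$, the terms involving $u$ equal $2-\rho-\rho^{-1}$ if $u$ has been added, and $1-\rho$ otherwise. Both are at most $1$. Hence
$$|\mathcal R|\frac{(1-\kappa)^2}{\kappa}+Fs_0(z)\le1+\sum_{\nu=1}^{\tau-1}\Big(1+\frac{\nu}{8Ts_\nu(z)}\Big).$$

Suppose that $s_\tau(z)\ge0$. Then $s_\nu(z)\ge(\tau-\nu)\kappa/(8T)$ for $0\le\nu<\tau$, and so
$$TL\frac{(1-\kappa)^2}{\kappa}+\frac{50}{8}\theta\tau\kappa\le\tau+\frac{\tau\theta}{\kappa}.$$
If $\kappa\ge1/2$, the left side exceeds $3\tau\theta$ and the right side does not. If $\kappa<1/2$, the left side exceeds $TL/(4\kappa)$, while the right side is at most $2T\theta/\kappa$. Both cases are impossible, so $s_\tau$ is a cut. ∎

We now describe what is maintained from one group of cuts to the next.

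**Definition 3.3** A *state of size $M=TN$*, with an integer $N\ge L^{20}$, consists of a point $y$ with $\|y\|^2\le M$, a family $\mathcal M$ of $M$ affine functions, and a family $\mathcal A$ of at most $N$ affine functions, such that:

(i) every $s\in\mathcal M$ satisfies $\sigma/2\le s(0)\le\sigma$, $s(y)\ge s(0)$ and $\|\nabla s\|\le L$;

(ii) a subfamily $\mathcal R\subset\mathcal M$ of at least $TL$ functions satisfies $s(y)\ge1$;

(iii) $E:=\sum_{s\in\mathcal M}\log(s(y)/s(0))\ge M$;

(iv) every $u\in\mathcal A$ is positive at $0$ and at $y$, and $2r\|\nabla u\|\le u(0)$.

All functions of a state are nonnegative on the ball of radius $2r$ about $0$.

**Lemma 3.4** *Consider a state of size $M\le e^L$ in a Euclidean space $V$. Let $U\subset V$ be a subspace of dimension $L^6$, orthogonal to $y$ and to the gradients of all functions of the state. Suppose that the current barrier is*
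$$\Phi_0=\Psi-\sum_{s\in\mathcal M}\log s-\sum_{u\in\mathcal A}\log u,$$
*where $\Psi$ is convex, $\|\nabla\Psi(0)\|\le1/T$, and $\nabla\Psi$ is defined and $(1/T)$-Lipschitz on*

$$\{\lambda y+\xi:\ 0\le\lambda\le1,\ \xi\in U,\ \|\xi\|^2\le M\}.\tag{3.3}$$

*Then there is a sequence of successive cuts which, when joined to $\mathcal M$ and $\mathcal A$, gives a state of size at least $(1+L^{-12}/2)M$. The point of this state lies in (3.3).*

*Proof.* Put $J=\lfloor L^{-12}N\rfloor$ and $\gamma=J/N\in[L^{-12}/2,L^{-12}]$. Take $a_j,\xi_j\in U$ from Lemma 3.1.

*Step 1. Coordinates.* For $v=(t,\xi)\in\mathbb R\times U$ put
$$X(v)=\lambda(t)y+\xi,\qquad\lambda(t)=1-2\gamma-t/\sqrt N.$$
Call $v$ *admissible* if $-\gamma\sqrt N\le t\le\sqrt J$ and $\|\xi\|\le3\sqrt J$. Then $1/2\le\lambda\le1-\gamma$, and $X(v)$ lies in (3.3).

For such $\lambda$, and for $s\in\mathcal M$ and $u\in\mathcal A$,
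$$1-\frac{s(0)}{s(y)}\le\frac{d}{d\lambda}\log s(\lambda y)\le2,\qquad\Big|\frac{d}{d\lambda}\log u(\lambda y)\Big|\le\frac1\gamma.$$
Each term of $E$ lies in $[0,L]$, because $s(y)\le\sigma+L\sqrt M$. On this interval $1-e^{-x}\ge x/(2L)$. So (iii) gives $\sum_s(1-s(0)/s(y))\ge M/(2L)$.

The map $X$ is $\sqrt T$-Lipschitz. Hence, on the admissible set, $\nabla(\Psi\circ X)$ is $1$-Lipschitz and has norm at most $2\sqrt N$. It follows that $\Theta=\Phi_0\circ X$ has an $O(T)$-Lipschitz gradient there, and

$$\nabla\Theta(v)=(\varphi(t),0)+O(\sqrt N/\gamma),\qquad\varphi(t)\ge\frac{T\sqrt N}{2L}.\tag{3.4}$$

The first term comes from $\mathcal M$, and the error term from $\Psi$ and $\mathcal A$.

*Step 2. The new functions.* We will choose admissible points $v_j=(t_j,\xi_j)$, $0\le j\le J$, with

$$t_0=0,\qquad|t_k-t_j|\le\sqrt{k-j}\quad(j<k).\tag{3.5}$$

Thus $\|v_k-v_j\|\le3\sqrt{k-j}$. Put $y_j=X(v_j)$ and, for $0\le\nu\le T$,
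$$e_j(x)=\frac1{|\mathcal R|}\sum_{s\in\mathcal R}\frac{s(x)}{s(y_j)},\qquad s_{j\nu}(x)=\sigma+\langle a_j,x\rangle-\Big(\sigma+\frac\nu{8T}\Big)e_j(x).$$
Then $s_{j0}(y_j)=0$. Since $s(y_j)\ge1/2$ for $s\in\mathcal R$, we have $e_j(0)\le2\sigma$ and $\|\nabla e_j\|\le2L$. The coefficient $\sigma+\nu/(8T)$ is at most $1/4$, so

$$\sigma/2\le s_{j\nu}(0)\le\sigma,\qquad\|\nabla s_{j\nu}\|\le L.\tag{3.6}$$

On the admissible set, $e_j\circ X$ takes values in $(0,2]$, depends only on $t$, and has slope at most $2/\sqrt N$ in absolute value. Hence $\|\nabla(s_{j\nu}\circ X)\|=O(\sqrt L)$. Lemma 3.1 and (3.5) give, for $i<j\le k$,

$$2\sqrt{j-i}\le s_{i\nu}(y_j)\le4\sqrt{j-i},\tag{3.7}$$

$$\big|s_{i\nu}(y_k)-s_{i\nu}(y_j)-3(\sqrt{k-i}-\sqrt{j-i})\big|\le2\sqrt{k-j}/L.\tag{3.8}$$

For $j<J$, batch $j$ will add $s_{j1},\dots,s_{jT}$ and possibly one auxiliary function $u_j$. Put
$$\Phi_j=\Phi_0-\sum_{i<j}\sum_{\nu=1}^T\log s_{i\nu},\qquad G_j=\nabla\Phi_j(y_j)-F\nabla s_{j0}.$$
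A primed sum will run only over those $i$ for which $u_i$ was actually added. Define $u_j(x)=\eta_j+\langle P_j,x-y_j\rangle$ by

$$\frac1{\eta_j}+{\sum_{i<j}}'\frac1{u_i(y_j)}=1,\qquad\frac{P_j}{\eta_j}+{\sum_{i<j}}'\frac{P_i}{u_i(y_j)}=G_j.\tag{3.9}$$

The second equation is (3.2) at $y_j$ for the barrier $\Phi_j-\sum'_{i<j}\log u_i$. The first only fixes the scale of $u_j$.

Let $p_j$ and $g_j$ be the images of $P_j$ and $G_j$ under the transpose of the linear part of $X$. By (3.9),

$$h_j:=p_j-g_j={\sum_{i<j}}'\frac{p_j-p_i}{u_i(y_j)}.\tag{3.10}$$

Finally, put
$$Z_k=\Phi_k(y_k)-\Phi_0(y_0)+\sum_{i<k}\langle h_i,v_{i+1}-v_i\rangle-201T\theta k.$$

By induction on $k$, we arrange (3.5), the equality $Z_k=0$ and, for all $j<k$ with $m=k-j$,

$$Tm\le\langle p_j,v_k-v_j\rangle\le TL^2m,\tag{3.11}$$

$$\|p_k-p_j\|\le TL^3\sqrt m,\qquad\|h_k-h_j\|\le L^8\sqrt m.\tag{3.12}$$

For $k=0$ these are trivial, with $\eta_0=1$ and $h_0=0$. Steps 3 and 4 give the induction step, and Step 5 shows that batch $k$ can then be carried out. Note that (3.4) and (3.12) imply

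$$p_j=(\varphi(0),0)+O(T\sqrt N/L^3).\tag{3.13}$$

*Step 3. The choice of $t_k$.* Let $I$ be the set of $t\ge-\gamma\sqrt N$ with $|t-t_j|\le\sqrt{k-j}$ for all $j<k$. It is a compact interval containing $t_{k-1}$. Take any trial value $t_k\in I$. Since $Z_j=0$, the definitions give

$$\langle p_j,v_k-v_j\rangle=Z_k+201T\theta m+A-\Delta-Fs_{j0}(y_k)-R_{jk},\tag{3.14}$$

where
$$A=\sum_{i=j}^{k-1}\sum_{\nu=1}^T\log s_{i\nu}(y_k),\qquad R_{jk}=\sum_{i=j}^{k-1}\langle h_i-h_j,v_{i+1}-v_i\rangle,$$
$$\Delta=\Phi_j(y_k)-\Phi_j(y_j)-\langle\nabla\Phi_j(y_j),y_k-y_j\rangle\ge0.$$
By (3.7), $0\le A\le TLm$ and $0\le Fs_{j0}(y_k)\le200T\theta m$.

We bound $R_{jk}$ by the subdivision argument familiar from Young integration [16]. We have $R_{j,j+1}=0$ and, for $j<i<k$,
$$R_{jk}=R_{ji}+R_{ik}+\langle h_i-h_j,v_k-v_i\rangle.$$
The last term is at most $2L^8m$ in absolute value. Repeated bisection has at most $2L$ levels, so

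$$|R_{jk}|\le4L^9m\le Tm.\tag{3.15}$$

Next we show that $\Delta=O(Tm)$. The contribution of $\Phi_0$ is $O(Tm)$ by Step 1. The function $s_{i\nu}$, with $a=j-i\ge1$, contributes $\rho-1-\log\rho$, where $\rho=s_{i\nu}(y_k)/s_{i\nu}(y_j)\ge1/2$. This is at most $\min\{\rho,2(\rho-1)^2\}$.

For $a\le m$, (3.7) gives $\rho=O(\sqrt{m/a})$. For $a>m$, (3.7) and (3.8) give $|\rho-1|\le m/a+L^{-1}\sqrt{m/a}$. These contributions total at most a constant times
$$T\sum_{a\le m}\sqrt{\frac ma}+T\sum_{m<a\le J}\Big(\frac{m^2}{a^2}+\frac{m}{L^2a}\Big)=O(Tm).$$

Since $\theta$ is large, (3.14) now yields

$$Z_k+Tm\le\langle p_j,v_k-v_j\rangle\le Z_k+TL^2m\qquad(j<k).\tag{3.16}$$

Consider the endpoints of $I$. If $t_k=t_j\pm\sqrt m$ for some $j$, then (3.13) and $m\le L^{-12}N$ give
$$\pm\langle p_j,v_k-v_j\rangle\ge\frac{T\sqrt{Nm}}{3L}>TL^2m.$$
So $\pm Z_k>0$ by (3.16). If $t_k=-\gamma\sqrt N$, then (3.16) with $j=0$, together with (3.4), gives
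$$Z_k\le\langle\nabla\Theta(v_0),v_k-v_0\rangle-Fs_{00}(y_k)\le-\frac{TJ}{2L}+O(J\gamma^{-3/2})<0.$$

Thus $Z_k$ is negative at the left endpoint of $I$ and positive at the right endpoint. It is continuous in $t_k$, so we can choose $t_k\in I$ with $Z_k=0$. Then (3.16) is (3.11).

*Step 4. Regularity of $p_k$.* By (3.11), $u_i(y_k)\ge T(k-i)$ for $i<k$. Hence
$${\sum_{i<k}}'\frac1{u_i(y_k)}\le\frac{2L}T\le\frac14,$$
and (3.9) defines $u_k$, with $1\le\eta_k\le4/3$.

By (3.8), $|s_{i\nu}(y_k)-s_{i\nu}(y_j)|\le4\sqrt m$ for $i<j$. Step 1 and (3.7) therefore give
$$\|g_k-g_j\|\le O(T\sqrt m+F\sqrt L)+O(T\sqrt L)\Big(\sum_{a\le m}\frac1{\sqrt a}+\sum_{a\le J}\frac{\sqrt m}{a}\Big)=O(TL^2\sqrt m).$$

Let $\mu$ be the larger of $TL^3$ and $\max_{j<k}\|p_k-p_j\|/\sqrt{k-j}$. We estimate $h_k-h_j$ from (3.10). In both sums, the terms with $i\ge j-m$ have total norm at most
$$\sum_{a\le2m}\frac{\mu}{T\sqrt a}=O(\mu\sqrt m/T).$$
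For $a=j-i>m$, the difference of the two terms with index $i$ is

$$\frac{p_k-p_j}{u_i(y_k)}+(p_j-p_i)\Big(\frac1{u_i(y_k)}-\frac1{u_i(y_j)}\Big).\tag{3.17}$$

Both denominators are at least $Ta$. Also,
$$|u_i(y_k)-u_i(y_j)|\le|\langle p_i-p_j,v_k-v_j\rangle|+TL^2m\le4TL^3\sqrt{am}.$$
So (3.17) has norm $O(\mu L^3\sqrt m/(Ta))$. Summing over $a$, we get
$$\|h_k-h_j\|=O(\mu L^4\sqrt m/T).$$
Hence $\|p_k-p_j\|/\sqrt m=O(TL^2+\mu L^4/T)<\mu$ for every $j<k$. This forces $\mu=TL^3$, and (3.12) follows.

*Step 5. Carrying out batch $k$.* The origin equals $X((1-2\gamma)\sqrt N,0)$. By (3.13),
$$u_k(0)\ge\varphi(0)\sqrt N/2-O(TN/L^3)\ge M/(5L).$$

We next bound $G_k$. At $y_k$, the functions in $\mathcal M$ and the $s_{i\nu}$ with $i<k$ are at least $\sigma/2$. There are at most $2M$ of them. Each $u\in\mathcal A$ satisfies $u(y_k)\ge\gamma u(0)\ge2r\gamma\|\nabla u\|$. Thus
$$\|G_k\|\le\|\nabla\Psi(y_k)\|+\frac{4ML}{\sigma}+\frac{N}{2r\gamma}+FL=O\Big(\frac{M}{rL^2}\Big).$$

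By (3.9) and induction, $\|P_k\|\le2\max_{j\le k}\|G_j\|$. Therefore $2r\|P_k\|\le u_k(0)$. All functions involved are positive at the origin, so Lemma 3.2 applies with $\bar x=y_k$ and carries out batch $k$.

*Step 6. The new state.* After batches $0,\dots,J-1$, join the $TJ$ functions $s_{j\nu}$, $\nu\ge1$, to $\mathcal M$ and let them form the new $\mathcal R$. Join the auxiliary cuts to $\mathcal A$, and take $y_J$ as the new point.

We have $\|y_J\|^2\le M+9J\le M+TJ$. Conditions (i), (ii) and (iv) follow from (3.6), (3.7), (3.11) and Step 5.

It remains to check (iii). From $Z_J=0$, $h_0=0$ and (3.15),
$$\Phi_J(y_J)-\Phi_0(y_0)\le(201\theta+1)TJ.$$
By Step 1, the part of $\Phi_0$ due to $\Psi$ and the old $\mathcal A$ changes by $O(\sqrt{NJ}/\gamma)\le TJ$ between $y_0$ and $y_J$. Passing from $y$ to $y_0$ decreases $\sum\log s$ over the old $\mathcal M$ by at most $4\gamma M=4TJ$. Each new function has $-\log s(0)\ge202\theta$. The new value of $E$ is therefore at least
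$$E+(202\theta-201\theta-6)TJ\ge M+TJ.\qquad∎$$

To obtain the factor $n^2$, we need many directions in which the cube has width of order $\sqrt n$. For $n'=2^p$, consider the Walsh basis of $\mathbb R^{n'}$,
$$\chi_k(i)=(-1)^{k\cdot i}/\sqrt{n'},\qquad0\le i,k<n',$$
where $k\cdot i$ is the inner product of the binary expansions. Let $W_m$ be the span of $\chi_0,\dots,\chi_{m-1}$, and let $\Pi$ be the orthogonal projection onto it. For $\xi\in W_m$ put
$$B_m(\xi)=\min\Big\{\sum_ib(x_i):\Pi x=\xi\Big\}.$$

**Lemma 3.5** *If $p+1\le L$, then $\nabla B_m(0)=0$, and $\nabla B_m$ is defined and $8$-Lipschitz on $\{\xi\in W_m:\|\xi\|_\infty\le1/L\}$.*

*Proof.* The set $\{0,\dots,m-1\}$ is a disjoint union of at most $p+1$ dyadic intervals. The projection for a dyadic interval of length $d$ has $n'/d$ nonzero entries in each row, each equal to $\pm d/n'$. Hence $\|\Pi\|_{\infty\to\infty}\le L$.

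Write $b'(s)=(2+\beta)(s+\psi(s))$. For $|s|\le2/L$ we have $\psi(s)=O(L^{-3})$, $\psi'(s)=O(L^{-2})$ and $b''(s)\le4$. With $\psi$ acting coordinatewise, the map
$$x\mapsto\xi-(I-\Pi)\psi(x)$$
is therefore a contraction of $\{\|x\|_\infty\le2/L\}$ into itself.

Its fixed point $x(\xi)$ satisfies $\Pi x=\xi$ and $b'(x)\in W_m$. So it is the minimizer, and $\nabla B_m(\xi)=b'(x(\xi))$. Since $I-\Pi$ has Euclidean norm at most $1$, the map $x(\cdot)$ is $2$-Lipschitz. Finally, $x(0)=0$. ∎

**Theorem 3.6** *There is an absolute constant $c$ such that, for $\beta\in[0,1]$, $\varepsilon\le1/4$ and $\min\{n,1/\varepsilon\}\ge\log^c(n/\varepsilon)$,*
$$\mathcal N(n,\varepsilon)\ge\frac{n^2}{\varepsilon^2\log^c(n/\varepsilon)}.$$

*Proof.* Put
$$L=\lceil2\log(n/\varepsilon)\rceil,\qquad D=r/\varepsilon,\qquad K_0=nD^2/L^{30}.$$
For large $c$, the hypothesis ensures that $L$ is large, $n\ge8L^{50}$ and $D\ge L^{60}$. Then $2L^{50}\le K_0\le e^L$.

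Choose a power of two $n'\in(n/4,n/2]$. The first $n'$ coordinates carry the Walsh basis, and we call the others *seed coordinates*. Replace the original variable by $x^*+x/D$, where $x_i^*=-1+\sigma/D$ on the seed coordinates and $x_i^*=0$ elsewhere. The ball of radius $r$ about the new origin lies in the cube and corresponds to a ball of radius $\varepsilon$. All our cuts will be nonnegative on it.

In the new variables, a seed coordinate contributes $-\log(\sigma+x_i)+\tilde b(x_i)$ to $\Omega_0$. Here $\tilde b$ is convex, and $|\tilde b'|\le2/D$ and $\tilde b''\le2/D^2$ on $[0,1]$.

At each time, all cuts depend only on the projection onto a subspace $V$, which is the sum of some $W_m$ and some seed coordinates. We minimize the barrier over $V^\perp$. This gives a barrier on $V$ whose center is the projection of the true center, so it suffices to construct cuts for this barrier. Up to a constant, it is the sum of $B_m(\cdot/D)$, the terms of the seed coordinates in $V$, and the terms of the cuts.

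We proceed in stages. At the start of a stage, let $V^\circ$ be the current subspace and $x^\circ\in V^\circ$ the current center. We maintain $\|x^\circ\|\le r$. Initially $V^\circ=\{0\}$.

*Starting a stage.* Adjoin $L^{50}$ unused seed coordinates to $V^\circ$, and use $x^\circ$ as a temporary origin. Let $\mathcal M$ consist of the functions $\sigma+x_i$ for these coordinates. Let $\mathcal A$ be empty, and let $y$ equal $1$ on these coordinates and $0$ elsewhere. This is a state of size $L^{50}$.

While the size is less than $K_0$, adjoin the span $U$ of the next $L^6$ Walsh vectors to $V$ and apply Lemma 3.4. This happens at most $4L^{13}$ times, so a stage uses at most $L^{20}$ Walsh vectors.

*The hypothesis on $\Psi$.* In each application,
$$\Psi=\Gamma+B_m(\cdot/D)+\sum\tilde b(x_i).$$
The sum is over the seed coordinates of this stage. The function $\Gamma$ collects the cuts and seed terms of earlier stages, and it depends only on the projection onto $V^\circ$.

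Every displacement from $x^\circ$ in (3.3) is orthogonal to $V^\circ$, has squared norm at most $2K_0$, and has its seed coordinates in $[0,1]$. The Walsh component of the corresponding point has maximum norm at most
$$r+L^{10}\sqrt{2K_0/n'}\le D/L.$$
Thus Lemma 3.5 applies. Since $\nabla\Gamma$ is constant on this set, $\nabla\Psi$ is $(8/D^2)$-Lipschitz there.

The optimality of $x^\circ$ in $V^\circ$ and Lemma 3.5 give $\|\nabla\Gamma(x^\circ)\|\le8r/D^2$. Hence
$$\|\nabla\Psi(x^\circ)\|\le16r/D^2+2L^{25}/D\le1/T,$$
as required.

*Ending a stage.* We have now made at least $K_0-L^{50}\ge K_0/2$ cuts. They are nonnegative on the ball of radius $2r$ about $x^\circ$, and hence on the ball of radius $r$ about the permanent origin.

Return to that origin. While the center $z\in V$ has $\|z\|>r$, add the cut $r\|z\|-\langle z,x\rangle$, which also preserves the ball. This ends after finitely many cuts by Lemma 2.3, and the next stage can start.

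There are enough seed coordinates and Walsh vectors for $\lfloor n/(4L^{50})\rfloor$ stages. The resulting $\varepsilon$-run has length at least
$$\frac{n}{8L^{50}}\cdot\frac{K_0}{2}=\frac{n^2r^2}{16\,\varepsilon^2L^{80}}.$$
Since $r=L^{-O(1)}$, the theorem follows. ∎

## 4 Application to equilibrium problems

We now show that any run consists of cutting hyperplanes (1.1) of a single monotone problem.

**Proposition 4.1** *For every $\varepsilon$-run $l_1,\dots,l_K$ there is a continuous monotone bifunction $f$, convex in its second argument, with the following properties.*

(i) *The solution set contains a ball of radius $\varepsilon/2$ and none of $x^0,\dots,x^{K-1}$.*

(ii) *Each halfspace $\{l_k\ge0\}$ has the form (1.1), with $z$ on the segment from $x^{k-1}$ to a solution.*

*Proof.* Scale the cuts to have unit gradients, and let $x^*$ be the center of the ball. Let $z^k$ be the zero of $l_k$ on the segment from $x^{k-1}$ to $x^*$. It is interior to $C$, and $l_i(z^k)>0$ for $i<k$.

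Choose $0<\delta<\varepsilon/2$ smaller than all these values, and choose $\alpha>0$ with $\alpha(\delta+2\sqrt n)<\delta$. Put
$$\phi(x)=\max\Big\{0,\ \max_k\alpha^k\big(\delta-l_k(x)\big)\Big\},\qquad f(x,y)=\phi(y)-\phi(x).$$
Then $f$ is continuous and monotone, and $S=\{x\in C:l_k(x)\ge\delta\text{ for all }k\}$. This gives (i).

At $z^k$, the $k$-th term of the maximum equals $\alpha^k\delta$. Earlier terms are negative, and later terms are at most $\alpha^{k+1}(\delta+2\sqrt n)<\alpha^k\delta$. Hence $\partial_2f(z^k,z^k)=\{-\alpha^k\nabla l_k\}$, which gives (ii). ∎

**Corollary 4.2** *Suppose that Algorithm 2.2 stops after $O(n^p\varepsilon^{-q})$ cuts for all monotone problems satisfying (A.1)–(A.3) and all choices of deep cuts (1.1). Then $p\ge2$ and $q\ge2$. In particular, its number of cuts is not bounded by a polynomial in $n$ and $\log(1/\varepsilon)$.*

*Proof.* Combine Theorem 3.6 with Proposition 4.1. Taking $n=\lceil\log^{c+1}(1/\varepsilon)\rceil$ and $\varepsilon\to0$ gives $q\ge2$ and the last assertion. Taking $\varepsilon=\log^{-c-1}n$ and $n\to\infty$ gives $p\ge2$. ∎

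The points $z^k$ above are chosen adversarially, not by the Armijo rule of [4]. The constant $c$ is very large, so the construction says nothing about problems of practical size. Whether the same lower bound holds with central cuts alone is not settled here.
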